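\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pr}{\mathrm{pr}}

\title{If One-Way Functions Exist, R-learning with Continuous Treatments\\ Can Be Harder than Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a binary treatment, the R-learner is a weighted least squares fit, so it runs in polynomial time whenever least squares over the effect class does. We show that, if one-way functions exist, no estimator restores this guarantee for continuous treatments. Consider a randomized experiment with a uniform dose, bounded outcomes and at most $e^L$ candidate effect functions, each $p$-H\"older in the dose. Exact minimization of the R-loss has excess risk $O(L/n)$. For $L=n^a$ with $0<a<1$, and any $\eta>0$, we construct classes over which every weighted least squares problem can be solved exactly in polynomial time, yet every polynomial-time estimator has worst-case excess risk at least $n^{-\eta}(L/n)^{(4p+1)/(4p+2)}$. The estimator may know the nuisance functions, inspect the class and return a function outside it. The exponent is sharp, since it is attained for every class with a polynomial-time least squares solver. We also study the effect relative to the reference dose. For a simple class of stratified stumps under a separation condition, the R-learner recovers it exactly with probability tending to one, while no polynomial-time estimator has worst-case mean squared error $o(n^{-2p/(2p+1)})$ unless $\mathrm{NP}=\mathrm{RP}$.
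\end{abstract}

\section{Introduction}

Choosing a dose, a price or an exposure limit for an individual requires knowing how its effect varies with covariates. Let $X$ be the covariates, $T$ the treatment and $Y^{(t)}$ the potential outcome at dose $t$. The conditional average treatment effect is
\begin{equation}
\tau(x,t)=E\big(Y^{(t)}-Y^{(0)}\mid X=x\big).
\end{equation}
Meta-learners \citep{kunzel} estimate $\tau$ by reusing regression algorithms. The R-learner of \citet{nie}, built on the decomposition of \citet{robinson}, makes a particularly strong promise for binary treatments. Given accurate nuisance estimates, its error is governed by the complexity of the class containing $\tau$, and computing it takes one weighted least squares fit over that class.

\citet{zky} extend the R-learner to continuous treatments; see also \citet{kaddour}. They show that the generalized R-loss determines $\tau$ only up to a function of $x$. They therefore estimate a centred version of $\tau$ first and impose $\tau(x,0)=0$ afterwards. Their theory covers B-splines, and they leave open how the method performs with other learning algorithms. The statistical side of this question is within reach of general results on orthogonal losses \citep{foster}, provided that the R-loss can be minimized. Whether it can is less clear. \citet{acharki} point out that with several treatment levels the R-loss is no longer a weighted regression, and \citet{carranza} take its minimization as an oracle. That observation concerns one loss. It leaves open whether a different algorithm could keep the promise of the binary R-learner.

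In this article we show that none can, if one-way functions exist. Our setting is a randomized experiment with bounded outcomes and a class of at most $e^L$ effects that are $p$-H\"older in the dose, where $L$ is a power of $n$. The exact R-learner has excess risk $O(L/n)$. Theorem~\ref{thm:main} constructs classes with an exact polynomial-time least squares solver for which no polynomial-time estimator improves on $(L/n)^{(4p+1)/(4p+2)}$ by more than an arbitrarily small, prescribed power of $n$. Theorem~\ref{thm:upper} attains this exponent for every class with such a solver. As $p\downarrow0$, the loss approaches a full square root. The classes in Theorem~\ref{thm:main} are built for the purpose. Theorem~\ref{thm:np} gives an elementary class for which the second step, imposing the zero constraint as accurately as the data permit, is NP-hard.

Minimax theory for heterogeneous effects \citep{kbrw,hou,liu} and for dose--response curves \citep{kim} places no limit on running time. Gaps between statistical and polynomial-time performance are known for sparse principal components \citep{berthet} and for sparse estimators in linear regression \citep{zwj}. \citet{golowich} separate reinforcement learning from regression under a cryptographic assumption, and ours is an analogous separation for treatment effects. The closest technique is that of \citet{decatur} and \citet{servedio}, who hide a key in one part of a target function and use it to generate a pseudorandom remainder. We borrow this device. The new difficulty is that least squares must remain exactly solvable for \emph{all} weights and responses, including those that expose the pseudorandom part and conceal the key. We overcome it by writing the key at several scales and adding regression trees that win whenever the key is unreadable at every scale.

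\subsection{Setup and notation}

We observe independent copies $(X_i,T_i,Y_i)$, $i=1,\dots,n$, of $(X,T,Y)$. Fix a rational $p>0$ and put $q=\lceil p\rceil-1$. The class $\Lambda(p)$ consists of the functions $g$ on $[0,1]$ whose derivatives of orders $0,\dots,q$ are bounded by one and satisfy $|g^{(q)}(t)-g^{(q)}(t')|\le|t-t'|^{p-q}$.

\begin{assumption}[Randomized experiment]\label{a:rand}
The dose $T$ is uniform on $[0,1]$ and independent of $X$ and the potential outcomes. Moreover, $Y=Y^{(T)}$ and $|Y^{(t)}|\le1$.
\end{assumption}

\begin{assumption}[Effect class]\label{a:class}
We have $\tau\in\cH$, where $\log|\cH|\le L$ and $1\le L\le n$. Every $h\in\cH$ satisfies $h(x,0)=0$ and $h(x,\cdot)\in\Lambda(p)$ for all $x$.
\end{assumption}

Let $\cP(\cH)$ be the set of laws satisfying both assumptions. It does not otherwise restrict the law of $X$ or the baseline $\mu(x,0)$, where $\mu(x,t)=E(Y^{(t)}\mid X=x)$. A lower bound over $\cP(\cH)$ also holds in any observational model that contains these experiments. The nuisance functions of the R-learner are $m(x)=E(Y\mid X=x)$ and the generalized propensity score, which here equals one.

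We write $\|\cdot\|$ for the $L^2$ norm under the law of $(X,T)$, $P_n$ for the empirical mean, $P$ for its expectation and $[N]=\{1,\dots,N\}$. Positive constants $c,C$ may change from line to line. They depend only on $p$ and on exponents that are held fixed.

\section{Computational limits of the continuous-treatment R-learner}

\subsection{The generalized R-loss and least squares}

Let $\Pi h(x,t)=h(x,t)-\int_0^1h(x,t')\,dt'$. Since $E\{Y-m(X)\mid X,T\}=\Pi\tau(X,T)$, the generalized R-loss $L_c(h)=E\{Y-m(X)-\Pi h(X,T)\}^2$ has excess risk
\[
\cR(h)=L_c(h)-L_c(\tau)=\|\Pi(h-\tau)\|^2 .
\]
The function $\Pi\tau$ is the intermediary $\tilde\tau$ of \citet{zky}. Also, $2\cR(h)$ is the mean squared error of $h$ for the contrast between two independent uniform doses. Thus $\cR$ measures the accuracy of dose comparisons.

The \emph{exact R-learner} $\hat\tau_R$ minimizes $P_n\{Y-m(X)-\Pi h(X,T)\}^2$ over $\cH$. A \emph{weighted least squares problem} over $\cH$ is
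\begin{equation}\label{eq:wls}
\min_{h\in\cH}\ \sum_i w_i\{y_i-h(x_i,t_i)\}^2,\qquad w_i\ge0 .
\end{equation}
For a binary treatment with propensity score $e$, the R-loss has the form \eqref{eq:wls} with $w_i=\{T_i-e(X_i)\}^2$. The following standard bounds are our benchmarks.

\begin{proposition}\label{prop:bench}
Suppose Assumptions \ref{a:rand} and \ref{a:class} hold.
\begin{itemize}
\item[(i)] We have $E\cR(\hat\tau_R)\le CL/n$.
\item[(ii)] Change the design so that each unit receives dose zero with probability $1/2$, and a uniform dose otherwise. Then one problem \eqref{eq:wls} yields an estimator with $E\cR(\hat\tau)\le E\|\hat\tau-\tau\|^2\le CL/n$, both risks still being computed under a uniform dose.
\end{itemize}
\end{proposition}

\subsection{Hardness of attaining the rate of the R-learner}

To discuss running time we consider sequences $(\cH_n)$. Covariate values, names of members and a description of $\cH_n$ are binary strings of length polynomial in $n$.

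\begin{definition}[Tractable classes]
The sequence $(\cH_n)$ is \emph{tractable} if deterministic polynomial-time algorithms, given the description of $\cH_n$, can recognize names of members, evaluate a named member exactly at any covariate value and rational dose, and name an exact solution of \eqref{eq:wls} for any rational data.
\end{definition}

\begin{definition}[Polynomial-time estimators]
A \emph{polynomial-time estimator} is a randomized algorithm that receives the description of $\cH_n$, the sample and a point $(x,t)$, and returns $\hat\tau(x,t)$ in time polynomial in $n$. It may read as many binary digits of real inputs as its time allows. The function $\hat\tau$ need not belong to $\cH_n$.
\end{definition}

\begin{assumption}[One-way functions]\label{a:owf}
There is a polynomial-time computable function that no sequence of polynomial-size circuits inverts, at the image of a uniform input, with more than negligible probability.
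\end{assumption}

This is the basic assumption of cryptography. Throughout, put
\[
\gamma=\frac{4p+1}{4p+2}.
\]

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{a:owf} holds. Fix $0<a<1$ and $\eta>0$, and let $L=n^a$. There is a tractable sequence $(\cH_n)$ of classes as in Assumption~\ref{a:class} such that every polynomial-time estimator satisfies
\[
\sup_{\cP(\cH_n)}E\cR(\hat\tau)\ \ge\ n^{-\eta}(L/n)^{\gamma}
\]
for all large $n$. The bound remains true if the supremum is restricted to laws with $X$ uniform on a known finite set, $Y\in\{-1,1\}$ and $m\equiv0$.
\end{theorem}

When $\eta<(1-a)/(4p+2)$, this exceeds the rate $L/n$ of the exact R-learner by a power of $n$. Nuisance estimation plays no part in the gap, and the estimator is free to ignore both the R-loss and the least squares solver. By Proposition~\ref{prop:bench}(ii), a placebo arm removes the gap for the same classes. Such an arm can therefore be needed for computational reasons even when only positive doses are to be compared.

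The theorem is a worst-case statement about tractable classes. It does not conflict with the spline theory of \citet{zky}, because over a linear sieve the R-loss is minimized by linear algebra.

\subsection{A tractable class that hides a key}\label{sec:constr}

\emph{Dose profiles.} Let $S$ be zero on $(-\infty,0]$, one on $[1,\infty)$, and the normalized integral of $\{z(1-z)\}^{\lceil p\rceil}$ in between. For an integer $K\ge1$, put
\[
\phi_1(t)=S(8Kt)\,S(4K-8Kt),\qquad \phi_2(t)=\phi_1(t-1/2).
\]
These are smoothed indicators of the low and the high doses. Let $r$ be a power of two in $[c_0K^{-p}/2,\,c_0K^{-p}]$. We fix a rational $c_0=c_0(p)\le1/16$ so small that every function
\begin{equation}\label{eq:form}
h(x,t)=r\{f(x)\phi_1(t)+f'(x)\phi_2(t)\},\qquad |f|,|f'|\le4,
\end{equation}
lies in $\Lambda(p)$ as a function of $t$; see \S\ref{sec:prelim}. Least squares fits $f$ and $f'$ separately. An experiment mainly reveals $f-f'$, because $\phi_1+\phi_2$ is constant outside a set of length $1/(2K)$. We shall put a key in $f+f'$ and a pseudorandom signal in $f-f'$.

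\emph{Keyed functions.} Take integers $\ell\ge1$ and $D\ge2$, and a power of four $b\ge3\ell$. Consider the tree whose nodes at depth $j$ are the elements of $[b]^j$. It has $B=b^D$ leaves, and $z_{1:j}$ denotes the ancestor of $z$ at depth $j$. Give each node $v$ of depth $1,\dots,D-1$ a vector $g_v\in\mathbb F_2^\ell$, and for a key $k\in\mathbb F_2^\ell$ put $c_v(k)=(-1)^{\langle g_v,k\rangle}$. By Lemma~\ref{lem:code}, the vectors can be chosen so that
\begin{equation}\label{eq:code}
\text{at most $B^2$ keys agree with any given signs on any given $3\ell$ nodes.}
\end{equation}
Let $k\mapsto u_k\in\{-1,1\}^B$ be any map computable in time polynomial in $B$. Define
\[
A_j=(8\ell\sqrt b)^{1-j},\qquad s_k(z)=\sum_{j=1}^{D-1}A_j\,c_{z_{1:j}}(k).
\]
The \emph{keyed functions} on the leaves are $s_k+A_Du_k$ and $s_k-A_Du_k$, for $k\in\mathbb F_2^\ell$.

\emph{Tree functions.} Identify $[b]$ with $\{0,1\}^{\log_2b}$. A Walsh function is a parity function, with values $\pm1$, of the bits of a leaf. A \emph{piece} on a node $v$ is a function $\alpha+\sigma\chi$ restricted to the leaves below $v$, where $\chi$ is a Walsh function and $\alpha,\sigma\in A_D\mathbb Z\cap[-2,2]$. A \emph{tree function} consists of at most $3\ell bD$ pieces whose domains partition the leaves. Let $\cF$ contain all keyed functions and all tree functions.

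\begin{proposition}\label{prop:solver}
Suppose \eqref{eq:code} holds. Members of $\cF$ are bounded by $4$, and $\log|\cF|\le C\ell bD\log B$. For any rational $w_z\ge0$ and $y_z$, an exact minimizer of $\sum_zw_z\{y_z-f(z)\}^2$ over $\cF$ can be found in time polynomial in $B$ and the length of the input.
\end{proposition}

No hardness assumption is used here. The solver never searches through all $2^\ell$ keys. If the responses display the correct signs $c_v(k)$ on one of polynomially many groups of $3\ell$ nodes, linear algebra finds $k$. Otherwise a tree function does at least as well as the keyed function: it gains by moving towards the responses at the wrong nodes, and this gain pays for replacing all finer scales by one Walsh function per node. The heaviest nodes cannot be paid for in this way, so the argument is repeated inside them at the next scale. This is why the key is written at every depth.

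The classes in Theorem~\ref{thm:main} have the form \eqref{eq:form}, with $f$ and $f'$ chosen from $\cF$ separately in each of many covariate strata, and with a pseudorandom generator as $u$.

\subsection{Hardness of imposing the zero constraint}

Theorem~\ref{thm:main} concerns $\Pi\tau$. Passing to $\tau$ itself meets a second obstacle, which already appears in an elementary class. Fix a rational $0<\nu<1/(4p+2)$. Let $M=\lceil n^\nu\rceil$, and let $K$ be the smallest power of two with $K\ge n^{1/(2p+1)}$, so that $r^2\asymp n^{-2p/(2p+1)}$. For $x=(i,j,z)\in[M]^2\times\{-1,1\}^7$, let $\cH_n^{\rm st}$ consist of the functions
\begin{equation}\label{eq:stump}
h(x,t)=r\{z_{\sigma(i)}\phi_1(t)+\pi(j)\phi_2(t)\},\qquad \sigma:[M]\to[7],\quad\pi:[M]\to\{-1,1\}.
\end{equation}
At low doses, each level of one factor selects a binary effect modifier. At high doses, the effect depends on a second factor. Call a law in $\cP(\cH_n^{\rm st})$ \emph{separated} if every $h\in\cH_n^{\rm st}$ with $\|h-\tau\|>0$ has $\cR(h)\ge r^2/(12M)$.

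\begin{theorem}\label{thm:np}
The sequence $(\cH_n^{\rm st})$ is tractable, and the following statements hold.
\begin{itemize}
\item[(i)] Uniformly over separated laws, $\pr(\|\hat\tau_R-\tau\|=0)\to1$.
\item[(ii)] If a polynomial-time estimator satisfies $E\|\hat\tau-\tau\|^2\le r^2/64$ for all separated laws and all large $n$, then $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}
\end{theorem}

\section{Implementation with a least squares solver and the optimal exponent}

To show that the lower bounds have the right exponents, we combine two standard tools. A pilot $\hat\tau_0$ is fitted to pseudo-outcomes in which kernel weights near dose zero stand in for a placebo arm. Then the relaxed greedy algorithm \citep{jones,barron}, centred at the pilot, reduces a pairwise version of the R-loss. Each step is a least squares fit. Algorithm~\ref{alg:greedy} in the Supplementary Material gives the details.

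\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{a:rand} and \ref{a:class} hold and $n\ge2$. Algorithm~\ref{alg:greedy} has the following properties.
\begin{itemize}
\item (Effect relative to dose zero). $E\|\hat\tau_0-\tau\|^2\le C(L/n)^{2p/(2p+1)}$.
\item (Excess risk). $E\cR(\hat\tau_J)\le C(L/n)^\gamma$.
\item (Computation). It solves $O\{(n/L)^{1/(4p+2)}\}$ problems \eqref{eq:wls}. For tractable classes it can be run in polynomial time with the same bounds.
\end{itemize}
\end{theorem}

The first bound matches Theorem~\ref{thm:np} up to a factor $O(n^\nu)$. The second, together with Theorem~\ref{thm:main} for arbitrarily small $\eta$, determines what a least squares solver can guarantee.

\begin{corollary}
Suppose Assumption~\ref{a:owf} holds, and let $L=n^a$ for a rational $0<a<1$. Consider the exponents $\gamma'$ such that every tractable sequence as in Assumption~\ref{a:class} admits a polynomial-time estimator with $\sup_{\cP(\cH_n)}E\cR(\hat\tau)=O\{(L/n)^{\gamma'}\}$. The largest of them is $(4p+1)/(4p+2)$. Without the time constraint, the exponent $1$ is attainable.
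\end{corollary}

We do not know whether the gap in Theorem~\ref{thm:main} occurs, under a standard hardness assumption, for a class in routine use such as shallow decision trees.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary material}

Section~\ref{sec:alg} states the two algorithms, and Section~\ref{sec:proofs} contains all proofs.

\section{Formal algorithms}\label{sec:alg}

For a node $v$, let $W_v$ be the sum of $w_z$ over the leaves below $v$. Let $\bar y_v$ be the weighted mean of $y_z$ over those leaves, with $\bar y_v=0$ if $W_v=0$.

A \emph{descent} is a sequence of node sets $E_0,\dots,E_{D-1}$ formed as follows. The set $E_0$ contains only the root. Given $E_{j-1}$, sort the children of its nodes by decreasing weight, breaking ties lexicographically. Cut this list into consecutive \emph{groups} of $3\ell$ nodes; only the last group can be incomplete. Obtain $E_j$ by deleting any one node from the first group. The first group is always complete, because $b\ge3\ell$.

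\begin{algo}[Exact least squares over $\cF$]\label{alg:solver}\mbox{}

\emph{Step 1.} Find a best tree function by dynamic programming.

\emph{Step 2.} For each node $v$ of depth $j\in[D-1]$, find the number $\pm A_1\pm\dots\pm A_j$ nearest to $\bar y_v$, breaking ties in a fixed way. Let $\hat c_v$ be its last sign.

\emph{Step 3.} For every descent and every complete group arising in it, list all keys $k$ with $c_v(k)=\hat c_v$ throughout the group.

\emph{Step 4.} Return the best among the function from Step 1 and the keyed functions of the listed keys.
\end{algo}

For the second algorithm, let $K$ be the smallest power of two with $K\ge(n/L)^{1/(2p+1)}$, and let $J=\lceil\sqrt K\rceil$. Fix a polynomial $\kappa_0$ with rational coefficients such that $\int_0^1\kappa_0=1$ and $\int_0^1z^i\kappa_0(z)\,dz=0$ for integers $1\le i<p$. Put $\kappa(t)=K\kappa_0(Kt)1(t<1/K)$. Attach to each unit an independent uniform dose $T'$, and write $\Delta h=h(X,T)-h(X,T')$.

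\begin{algo}[Greedy R-learner]\label{alg:greedy}\mbox{}

\emph{Step 1.} On the first half of the sample, let $\hat\tau_0$ minimize over $\cH$
\[
P_n\big[\{h(X,T)-2Y\}^2+\{h(X,T')+2Y\kappa(T)\}^2\big].
\]

\emph{Step 2.} For $j=1,\dots,J$, put $\omega_j=2/(j+1)$, $\zeta_j=(1-\omega_j)\hat\tau_{j-1}+\omega_j\hat\tau_0$ and $e_j=2Y-\Delta\zeta_j$. On the second half, let $h_j$ minimize over $\cH$
\[
P_n\Big[\Big\{(h-\hat\tau_0)(X,T)-\frac{e_j}{2\omega_j}\Big\}^2+\Big\{(h-\hat\tau_0)(X,T')+\frac{e_j}{2\omega_j}\Big\}^2\Big],
\]
and set $\hat\tau_j=(1-\omega_j)\hat\tau_{j-1}+\omega_jh_j$.

\emph{Step 3.} Output $\hat\tau_0$ and $\hat\tau_J$.
\end{algo}

\section{Proofs of propositions and theorems}\label{sec:proofs}

\subsection{Preliminaries}\label{sec:prelim}

\textbf{Results from complexity theory.} We use two published theorems.

First, under Assumption~\ref{a:owf}, for every polynomial $Q$ there is a polynomial-time map from $\{0,1\}^\ell$ to $\{-1,1\}^{Q(\ell)}$ with the following property \citep{hill}. For every sequence of circuits of size polynomial in $\ell$, the probabilities of accepting the image of a uniform key and of accepting a uniform string differ by $o(1)$. Such a map is a \emph{pseudorandom generator}.

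Second, if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every uniquely satisfiable formula, then $\mathrm{NP}=\mathrm{RP}$ \citep{vv}. It suffices to treat conjunctions of clauses on at most three variables each, since introducing one variable per gate preserves the number of solutions.

\medskip\noindent\textbf{Dose profiles.} The $i$th dose derivative of \eqref{eq:form} is bounded by $CrK^i$ for $i\le q+1$. Hence its $q$th derivative has increments at most
\[
CrK^q\min(1,K|t-t'|)\le CrK^p|t-t'|^{p-q}.
\]
This justifies the choice of $c_0$. Clearly $h(x,0)=0$.

The functions $\phi_1$ and $\phi_2$ take values in $[0,1]$ and vanish outside $(0,1/2)$ and $(1/2,1)$, respectively. For $t\in[1/8,3/8]$ we have $\phi_1(t)=\phi_2(t+1/2)=1$. Put $\psi_0=\phi_1+\phi_2-\int_0^1(\phi_1+\phi_2)$ and $\psi_1=\phi_1-\phi_2$. Since $\phi_2$ is a translate of $\phi_1$, and $\phi_1+\phi_2=1$ outside a set of length $1/(2K)$,
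\begin{equation}\label{eq:psi}
\int\psi_0^2\le\frac1{2K},\qquad\frac12\le\int\psi_1^2\le1,\qquad\int\psi_1=\int\psi_0\psi_1=0.
\end{equation}
For $h$ in \eqref{eq:form}, we have $\Pi h=r\{(f+f')\psi_0+(f-f')\psi_1\}/2$.

\medskip\noindent\textbf{Laws used in the lower bounds.} Take a law of $X$ and a function $\tau\in\cH$ with $|\Pi\tau|\le1/2$. Let $U$ be uniform on $[-1,1]$ and independent of $(X,T)$, and set $Y^{(t)}=\mathrm{sign}\{\Pi\tau(X,t)-U\}$, where $\mathrm{sign}(0)=1$. Then $\mu=\Pi\tau$ and $m\equiv0$. The treatment effect is $\Pi\tau(x,t)-\Pi\tau(x,0)=\tau(x,t)$. We call this law $P_\tau$; it belongs to $\cP(\cH)$.

\subsection{Technical lemmas}

\begin{lemma}\label{lem:bern}
Let $\mathcal G$ be a finite set of functions such that $|g|\le V$ and $Pg^2\le Vd_g$ for numbers $d_g\ge0$. For $x\ge0$,
\[
\pr\{(P-P_n)g\ge d_g/2+x\}\le\exp\{-3n(d_g/2+x)/(16V)\}.
\]
Consequently $E\max_g\{(P-P_n)g-d_g/2\}\le CV(1+\log|\mathcal G|)/n$.
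\end{lemma}

\begin{proof}
With $y=d_g/2+x$, Bernstein's inequality gives the bound $\exp\{-ny^2/(2Vd_g+4Vy/3)\}$, and $d_g\le2y$. For the second claim, take a union bound and integrate over $x$.
\end{proof}

\begin{lemma}\label{lem:tv}
Consider two laws with the same distribution of $(X,T)$ and with outcomes in $\{-1,1\}$ having conditional means $\mu$ and $\mu'$, where $|\mu'|\le1/2$. The total variation distance between samples of size $n$ is at most $\sqrt n\,\|\mu-\mu'\|$.
\end{lemma}

\begin{proof}
For one observation, the Kullback--Leibler divergence is at most the chi-squared divergence $E\{(\mu-\mu')^2/(1-\mu'^2)\}\le4\|\mu-\mu'\|^2/3$. Add over observations and apply Pinsker's inequality.
\end{proof}

The next lemma is the usual random coding argument for list decoding from erasures; compare \citet{guru}.

\begin{lemma}\label{lem:code}
Independent uniform vectors $g_v$ satisfy \eqref{eq:code} with probability at least $1-B^{-\ell}$.
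\end{lemma}

\begin{proof}
Put $d=2\log_2B$. If \eqref{eq:code} fails, there are $d$ linearly independent keys orthogonal to $g_v$ for some $3\ell$ nodes $v$. For fixed keys and nodes, this has probability $2^{-3\ell d}$. There are at most $2^{\ell d}$ choices of keys and $B^{3\ell}$ choices of nodes. The product of these three numbers is $B^{-\ell}$.
\end{proof}

Now fix weights, responses and a keyed function $f$ with key $k$. For a node $v$ of depth $j\in[D-1]$, put $\alpha_v=\sum_{i\le j}A_ic_{v_{1:i}}(k)$. Call $v$ \emph{faithful} if $|\bar y_v-\alpha_v|<A_j$. Different sign patterns give values of $\pm A_1\pm\dots\pm A_j$ that are at least $2A_j$ apart, so
\begin{equation}\label{eq:faith}
\hat c_v=c_v(k)\quad\text{for every faithful }v.
\end{equation}
Write $\cE_v(f)$ for the sum of $w_z\{y_z-f(z)\}^2$ over the leaves below $v$. The following lemma uses Maurey's sampling argument \citep{pisier}.

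\begin{lemma}\label{lem:piece}
For every node $v$ of depth $j\in[D-1]$, there is a piece $f_v$ on $v$ with
\[
\cE_v(f_v)-\cE_v(f)\le W_vA_j^2\Big\{\frac1{16\ell^2}-\frac14\,1(v\text{ is not faithful})\Big\}.
\]
\end{lemma}

\begin{proof}
We may assume $W_v>0$. Below $v$, write $f=\alpha_v+\rho$. The remainder $\rho$ is a sum over $i=j+1,\dots,D$ of terms with values $\pm A_i$, and term $i$ depends only on $(z_{j+1},\dots,z_i)$. It therefore has at most $b^{i-j}$ nonzero Walsh coefficients. By Parseval's identity and the Cauchy--Schwarz inequality, their absolute sum is at most $A_ib^{(i-j)/2}=A_j(8\ell)^{j-i}$.

The Walsh coefficients of $\rho$ thus have absolute sum at most $\sigma=A_j/(4\ell)$. It follows that $|\rho|\le\sigma$, and that $\rho=E(\sigma\chi)$ for a random signed Walsh function $\chi$; any spare probability is split equally between the constants $1$ and $-1$. At each leaf, $\sigma\chi$ has variance at most $\sigma^2$. Let $\bar\rho$ be the weighted mean of $\rho$ below $v$, and put $\xi=\bar y_v-\alpha_v-\bar\rho$. For any constant $\delta$,
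\[
E\,\cE_v(\alpha_v+\delta+\sigma\chi)\le\cE_v(f+\delta)+W_v\sigma^2=\cE_v(f)+W_v(\delta^2-2\delta\xi+\sigma^2).
\]
If $v$ is faithful, take $\delta=0$. Otherwise $|\xi|\ge A_j-\sigma\ge A_j/2$, and $\delta=\mathrm{sign}(\xi)A_j/2$ gives $\delta^2-2\delta\xi\le-A_j^2/4$. Some realization of $\chi$ does at least as well as the expectation.

It remains to check that the result is a piece. The numbers $\alpha_v$, $A_j/2=4\ell\sqrt b\,A_{j+1}$ and $\sigma=2\sqrt b\,A_{j+1}$ are integer multiples of $A_D$. Since $\sum_iA_i\le16/15$, both $\alpha_v+\delta$ and $\pm\sigma$ lie in $[-2,2]$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:bench}}

For (i), let $g_h=(Y-m-\Pi h)^2-(Y-m-\Pi\tau)^2$. Then $Pg_h=\cR(h)$, $|g_h|\le C$ and $Pg_h^2\le C\cR(h)$. Since $P_ng_{\hat\tau_R}\le0$,
\[
\cR(\hat\tau_R)/2\le\max_{h\in\cH}\{(P-P_n)g_h-\cR(h)/2\}.
\]
Apply Lemma~\ref{lem:bern}.

For (ii), give a unit with $T>0$ the row $(X,T,2Y)$. Give a unit with $T=0$ the row $(X,T',-2Y)$, where $T'$ is an independent uniform dose. In each row the dose is uniform and independent of $X$, and the response has conditional mean $\mu(x,t)-\mu(x,0)=\tau(x,t)$. The argument for (i) applies to least squares on these rows, with $\|h-\tau\|^2$ in place of $\cR(h)$. Finally, $\Pi$ is an orthogonal projection, so $\cR(h)\le\|h-\tau\|^2$. \qed

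\subsection{Proof of Proposition \ref{prop:solver}}

\noindent\fbox{Size} The bound by $4$ is immediate. A piece is specified by one of at most $2B$ nodes, one of $B$ Walsh functions, and two points of a grid of size at most $5/A_D\le5B^3$. A tree function has at most $3\ell bD$ pieces, and there are at most $2^{\ell+1}$ keyed functions. This gives the bound on $\log|\cF|$.

\medskip\noindent\fbox{Running time} Step 1 of Algorithm~\ref{alg:solver} is the usual recursion for optimal tree pruning; see \citet{donoho}. For each node and each budget $N\le3\ell bD$, compute the least loss below that node using at most $N$ pieces. Either one piece is used, and all pieces can be enumerated, or the budget is divided among the children, which are merged one at a time.

In Step 3 there are at most $(3\ell)^{D-1}\le B$ descents, each with at most $Db$ complete groups. For each group, Gaussian elimination over $\mathbb F_2$ lists the consistent keys, of which there are at most $B^2$ by \eqref{eq:code}. All steps use exact rational arithmetic on numbers of polynomial length.

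\medskip\noindent\fbox{Exactness} Let $f$ be a keyed function whose key is not listed in Step 3. It suffices to find a tree function whose loss is at most that of $f$. By \eqref{eq:faith}, every complete group in every descent contains a node that is not faithful.

Construct a descent as follows. At depth $j\in[D-1]$, choose a node $v_i$ that is not faithful from the $i$th complete group, for each $i$, and obtain $E_j$ by deleting $v_1$ from the first group. Let $F_j$ be the set of children of nodes in $E_{j-1}$ that are not in $E_j$. It consists of $v_1$ and all groups after the first. The nodes are sorted by weight, so group $i+1$, complete or not, has total weight at most $3\ell W_{v_i}$. Hence
\[
\sum_{v\in F_j}W_v\le(3\ell+1)\sum_iW_{v_i}\le4\ell\sum_iW_{v_i}.
\]
On each $v\in F_j$, use the piece $f_v$ from Lemma~\ref{lem:piece}. Every $v_i$ belongs to $F_j$, and therefore
\[
\sum_{v\in F_j}\{\cE_v(f_v)-\cE_v(f)\}\le A_j^2\Big(\frac{4\ell}{16\ell^2}-\frac14\Big)\sum_iW_{v_i}\le0.
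\]
The leaves not lying below $F_1\cup\dots\cup F_{D-1}$ are the children of nodes in $E_{D-1}$. On each of them use the constant piece equal to $f$, whose value lies on the grid. The chosen domains partition the leaves, and there are at most $3\ell b$ of them at each depth. They form a tree function with loss at most that of $f$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\noindent\fbox{The class} Fix $0<\nu<\min(a/3,\eta/6)$. Put $M=\lceil n^{a-3\nu}\rceil$ and $\ell=\lceil n^{\nu^2}\rceil$. Let $b$ be the smallest power of four with $b\ge n^\nu$, and $K$ the smallest power of two with $K^{2p+1}\ge n/M$. Let $D\ge2$ be the smallest integer with $b^{2D-1}\ge K$. For large $n$,
\begin{equation}\label{eq:par}
3\ell\le b,\qquad D\le1+1/\nu,\qquad b^{D-1}\le b\sqrt K.
\end{equation}
The last inequality is trivial if $D=2$, and follows from $b^{2D-3}<K$ otherwise. Both $n$ and $B$ are bounded by polynomials in $\ell$. Let $u_k$ be the first $B$ outputs of a pseudorandom generator, and fix vectors $g_v$ satisfying \eqref{eq:code}. The description of the class lists these vectors and the numerical parameters.

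Let $x=(i,z)\in[M]\times[b]^D$, and let $\cH_n$ consist of the functions
\[
h(x,t)=r\{f_i(z)\phi_1(t)+f_i'(z)\phi_2(t)\},\qquad f_1,f_1',\dots,f_M,f_M'\in\cF.
\]
By Proposition~\ref{prop:solver}, $\log|\cH_n|\le Cn^{a-2\nu+\nu^2}\log n\le L$ for large $n$. For the finitely many other $n$, take $\cH_n=\{0\}$.

Since $\phi_1\phi_2=0$, each row of \eqref{eq:wls} involves at most one of the $2M$ components. Collecting the rows with a common leaf and completing the square turns \eqref{eq:wls} into $2M$ separate problems of the kind in Proposition~\ref{prop:solver}. A leaf with zero quadratic coefficient also has zero linear coefficient, so this is always possible. Thus $(\cH_n)$ is tractable.

\medskip\noindent\fbox{The prior} Put $\epsilon=rA_D$. By \eqref{eq:par}, $A_D^2=(8\ell)^{2-2D}b^{1-D}\ge cn^{-3\nu}K^{-1/2}$. Hence
\begin{equation}\label{eq:eps}
\epsilon^2\ge cn^{-3\nu}K^{-2p-1/2}\ge cn^{-3\nu}(M/n)^\gamma\ge cn^{-6\nu}(L/n)^\gamma.
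\end{equation}
Draw independent uniform keys $k_1,\dots,k_M$, and let $\tau\in\cH_n$ have $f_i=s_{k_i}+A_Du_{k_i}$ and $f_i'=s_{k_i}-A_Du_{k_i}$. Let $X$ be uniform, and sample from $P_\tau$. The conditional mean of the outcome is
\begin{equation}\label{eq:mean}
\Pi\tau(x,t)=r\,s_{k_i}(z)\psi_0(t)+\epsilon\,u_{k_i}(z)\psi_1(t).
\end{equation}
The absolute values of its two terms add up to at most $3r\le1/2$.

\medskip\noindent\fbox{From estimation to guessing} Fix a polynomial-time estimator. Independently of the keys and the data, draw a uniform covariate value $x_0=(i_0,z_0)$ and a uniform $t_0\in[1/8,3/8]$. Guess the bit $u_{k_{i_0}}(z_0)$ by
\[
\hat u=\mathrm{sign}\{\hat\tau(x_0,t_0)-\hat\tau(x_0,t_0+1/2)\}.
\]
Call this Game 0, and let $p_0$ be the probability of a wrong guess. The true contrast between the two doses is $2\epsilon\,u_{k_{i_0}}(z_0)$. After a wrong guess, the values of $\Pi(\hat\tau-\tau)$ at the two doses therefore differ by at least $2\epsilon$, and their squares add up to at least $2\epsilon^2$. Integrating over an interval of length $1/4$ gives
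\begin{equation}\label{eq:guess}
E\cR(\hat\tau)\ge\epsilon^2p_0/2,
\end{equation}
where the expectation includes the keys. We now change the game three times. Let $p_1,p_2,p_3$ be the resulting error probabilities.

\medskip\noindent\fbox{Game 1} When generating outcomes in stratum $i_0$, omit the first term of \eqref{eq:mean}. Condition on the keys and on $(x_0,t_0)$. By Lemma~\ref{lem:tv}, \eqref{eq:psi} and $n/M\le K^{2p+1}$,
\[
|p_0-p_1|^2\le\frac nM\cdot\frac{4r^2}{2K}\le2c_0^2.
\]

\medskip\noindent\fbox{Game 2} The key $k_{i_0}$ now enters only through the string $u_{k_{i_0}}$. Replace this string by a uniform $u\in\{-1,1\}^B$, both in the data and in the bit to be guessed.

Given either string, a randomized circuit of size polynomial in $n$ can draw $(x_0,t_0)$ and the other keys, generate the sample, run the estimator and check the guess. It draws every digit that the estimator can read, and at least $n$ digits of each dose. The means are piecewise polynomials with polynomially bounded Lipschitz constants, so the outcomes can be sampled with total error $o(1)$. The description of $\cH_n$ is built into the circuit, and its random bits can be fixed without reducing its advantage. Its size is polynomial in $\ell$. Pseudorandomness therefore gives $|p_1-p_2|=o(1)$.

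\medskip\noindent\fbox{Game 3} At the single covariate value $x_0$, also omit the second term of \eqref{eq:mean}. This value has probability $1/(MB)$, and $A_D^2\le b^{1-D}$. By Lemma~\ref{lem:tv} and the choice of $D$,
\[
|p_2-p_3|^2\le\frac{n\epsilon^2}{MB}\le\frac{c_0^2KA_D^2}{B}\le\frac{c_0^2K}{b^{2D-1}}\le c_0^2.
\]
Now $u(z_0)$ is independent of everything used to form $\hat u$, so $p_3=1/2$.

\medskip
Since $c_0\le1/16$, we obtain $p_0\ge1/2-3c_0-o(1)\ge1/4$ for large $n$. By \eqref{eq:guess}, some choice of keys has $E\cR(\hat\tau)\ge\epsilon^2/8$ under $P_\tau$. The theorem follows from \eqref{eq:eps}, because $6\nu<\eta$. \qed

\subsection{Proof of Theorem \ref{thm:np}}

Over $\cH_n^{\rm st}$, problem \eqref{eq:wls} splits into a choice among seven values for each $\sigma(i)$ and between two values for each $\pi(j)$. Hence the sequence is tractable.

\medskip\noindent\fbox{Proof of (i)} Take $g_h$ from the proof of Proposition~\ref{prop:bench}. Lemma~\ref{lem:bern}, with $d_{g_h}=\cR(h)$ and $x=\cR(h)/2$, gives $\pr(P_ng_h\le0)\le\exp\{-cn\cR(h)\}$. Under a separated law,
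\[
\pr(\|\hat\tau_R-\tau\|>0)\le14^M\exp(-cnr^2/M).
\]
This tends to zero, since $nr^2\asymp n^{1/(2p+1)}$ and $2\nu<1/(2p+1)$.

\medskip\noindent\fbox{Proof of (ii)} Take a formula with at most three variables per clause and a unique satisfying assignment $\pi^*$, coded by $\pm1$. Choose $n$ large, but polynomial in the size of the formula, so that there are at most $M$ clauses and at most $M$ variables.

For each clause $i$, list the satisfying assignments of its variables, repeating entries to obtain exactly seven. For a variable $j$ in clause $i$, let $x_{ij}=(i,j,z)$, where $z_l$ is the value of $j$ in the $l$th listed assignment. Fix a variable $j_0$ and a clause $i_0$ containing it. Let $X=x_{i_0j_0}$ with probability $1/2$, and otherwise let $X$ be uniform over all the $x_{ij}$. Each $x_{ij}$ has probability at least $1/(6M)$.

Let $\tau$ be given by \eqref{eq:stump} with $\pi=\pi^*$ and with $\sigma(i)$ indexing the restriction of $\pi^*$ to clause $i$. On the support of $X$,
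\[
\tau=r\pi^*(j)(\phi_1+\phi_2),\qquad\Pi\tau=r\pi^*(j)\psi_0.
\]
We check that $P_\tau$ is separated. If $h$ has $z_{\sigma(i)}=\pi(j)$ at every $x_{ij}$, then $\pi$ satisfies every clause. Thus $\pi=\pi^*$ on the variables of the formula, and $\|h-\tau\|=0$. Otherwise $\Pi h=\pm r\psi_1$ at some $x_{ij}$, and \eqref{eq:psi} gives $\cR(h)\ge r^2/(12M)$.

Draw $t_0$ uniformly from $[1/8,3/8]$ and guess $\pi^*(j_0)$ by the sign of $\hat\tau(x_{i_0j_0},t_0)$. A wrong guess means an error of at least $r$ at that point. Under $P_\tau$, its probability is thus at most $8E\|\hat\tau-\tau\|^2/r^2\le1/8$.

Now replace the outcomes by independent fair signs. By Lemma~\ref{lem:tv}, this changes the error probability by at most $\{nr^2/(2K)\}^{1/2}\le c_0\le1/16$. The new sample can be generated from the formula alone, up to negligible error. We have obtained a randomized polynomial-time algorithm that finds $\pi^*(j_0)$ with probability at least $3/4$. Taking majorities over independent runs, for each $j_0$, recovers $\pi^*$ with probability at least $1/2$. Hence $\mathrm{NP}=\mathrm{RP}$. \qed

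\subsection{Proof of Theorem \ref{thm:upper}}

\noindent\fbox{The pilot} Let $\beta(x)=\int_0^1\kappa(t)\tau(x,t)\,dt$. Taylor's theorem, the moments of $\kappa_0$ and $\tau(x,0)=0$ give $|\beta|\le CK^{-p}$. Also $\mu(x,t)-\int_0^1\kappa(t')\mu(x,t')\,dt'=\tau(x,t)-\beta(x)$. The population objective in Step 1 is therefore $2\|h-\tau+\beta\|^2$ plus a constant.

Let $g_h$ be the loss of $h$ minus the loss of $\tau$ in that step. Then
\[
Pg_h=2\|h-\tau+\beta\|^2-2\|\beta\|^2\ge\|h-\tau\|^2-4\|\beta\|^2.
\]
We have $|g_h|\le CK$. Since $T'$ is independent of $(X,T)$ and $\int\kappa^2\le CK$, we also have $Pg_h^2\le CK\|h-\tau\|^2$. Lemma~\ref{lem:bern} and $P_ng_{\hat\tau_0}\le0$ yield
\begin{equation}\label{eq:pilot}
E\|\hat\tau_0-\tau\|^2\le C(K^{-2p}+KL/n)\le CKL/n\le C(L/n)^{2p/(2p+1)}.
\end{equation}

\medskip\noindent\fbox{Optimization error} On the second half of the sample, put $\hat L(h)=P_n(2Y-\Delta h)^2$ and $\|h\|_n^2=P_n\{h^2(X,T)+h^2(X,T')\}$. Note that $P_n(\Delta h)^2\le2\|h\|_n^2$. Expanding the squares in Step 2 shows that $h_j$ minimizes
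\[
\Phi_j(h)=-2\omega_jP_n\{e_j\Delta(h-\hat\tau_0)\}+2\omega_j^2\|h-\hat\tau_0\|_n^2.
\]
Since $\hat\tau_j=\zeta_j+\omega_j(h_j-\hat\tau_0)$ and $\tau\in\cH$,
\[
\hat L(\hat\tau_j)\le\hat L(\zeta_j)+\Phi_j(h_j)\le\hat L(\zeta_j)+\Phi_j(\tau)
\le\hat L\{(1-\omega_j)\hat\tau_{j-1}+\omega_j\tau\}+2\omega_j^2\|\tau-\hat\tau_0\|_n^2.
\]
By convexity, $G_j=\hat L(\hat\tau_j)-\hat L(\tau)$ satisfies $G_j\le(1-\omega_j)G_{j-1}+2\omega_j^2\|\tau-\hat\tau_0\|_n^2$. Multiply by $j(j+1)$ and sum over $j$ to obtain
\begin{equation}\label{eq:opt}
G_J\le8\|\tau-\hat\tau_0\|_n^2/J.
\end{equation}

\medskip\noindent\fbox{Estimation error} As $\omega_1=1$, the output $\hat\tau_J$ is a convex combination of $h_1,\dots,h_J$ with fixed weights. It lies in a fixed set of at most $e^{JL}$ functions bounded by one. For $h$ in this set, let $g_h=(2Y-\Delta h)^2-(2Y-\Delta\tau)^2$. We have $E(\Delta h)^2=2\|\Pi h\|^2$ and $E(Y\Delta h)=E(\Pi\tau\,\Pi h)$. Hence $Pg_h=2\cR(h)$, $|g_h|\le C$ and $Pg_h^2\le C\cR(h)$.

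The two halves of the sample are independent, so $E\|\tau-\hat\tau_0\|_n^2=2E\|\tau-\hat\tau_0\|^2$. Lemma~\ref{lem:bern}, \eqref{eq:pilot} and \eqref{eq:opt} give
\[
E\cR(\hat\tau_J)\le C\Big(\frac KJ+J\Big)\frac Ln\le C\sqrt K\,\frac Ln\le C(L/n)^\gamma.
\]

\medskip\noindent\fbox{Computation} There are $J+1$ least squares problems, each with $O(n)$ rows. To make their inputs rational, truncate the doses to $C\log n$ binary digits. Members of $\cH$ are H\"older with exponent $\min(p,1)$. The kernel is $CK^2$-Lipschitz on $[0,1/K)$, and truncation does not cross the dyadic point $1/K$. All responses are $O(K)$. For large enough $C$, each objective therefore changes by at most $n^{-2}$, uniformly over $\cH$. This adds $O(n^{-2})$ to each comparison with $\tau$ above, and $O(1/n)$ to the final bounds. \qed

\end{document}
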